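# Elementary Functions as Plain Neural Networks: A Univariate Sheffer Activation and the Price of Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks with one activation are known to approximate the elementary functions. Whether one activation can reproduce all of them exactly is the univariate Sheffer question. We show that the answer is yes. With the activation $x^2+e^x-\ln|x|+\cos x+\arctan x$, every real elementary formula compiles into a network of linear size that is exact on the formula's whole domain. A singular point is necessary: even countably many continuous activations miss some everywhere-defined formula. On compact sets, one smooth, increasing, 1-Lipschitz activation suffices. Without trigonometric targets, the singularity can be removed globally: one real-analytic activation computes every everywhere-defined exp–log formula, in any number of variables. The proof rests on a Positivstellensatz for the real exponential. No finite set of everywhere-defined exp–log operations, of any arity, has this property.

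## Introduction

One gate, the Sheffer stroke, generates all Boolean functions. Odrzywołek [1] found a counterpart for the elementary functions, the operator $\operatorname{eml}(x,y)=e^x-\ln y$. Two things separate it from an ordinary neuron.

One is arity. A neuron applies a function of one variable to a weighted sum. Completeness and a single input are the first two requirements for an "ideal Sheffer" in [1, §6.1]. Ipek [2, §6.3] lists as open whether some $\phi:\mathbb R\to\mathbb R$, composed with linear weights, reproduces all elementary functions.

The other is regularity. The operator has a singularity, and it reaches the trigonometric functions through complex numbers.

We take our method from Salishev, Volkovich and Granichin [3]. They compile a Transformer block, one transform at a time, into affine maps and four scalar functions. Squares stand in for products, and identities between scalar functions shorten the list. We shorten it to one function and enlarge the target to every elementary formula.

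*One activation.* Reflections, dilations and shifts are free in a network. They separate the summands of a suitable activation, which answers the question (Theorem 1).

*The need for a singularity.* Continuous activations fail even on targets that have no singularity (Theorem 2). Restricting to compact sets, or adding product and quotient nodes, removes the obstruction (Propositions 2 and 3).

*An analytic activation.* An analytic network cannot compute $1/x$ on any interval, so formulas no longer compile step by step. Each denominator needs a certificate of positivity. We store enough certificates for all exp–log formulas in one activation (Theorems 3 and 4).

*No exp–log closed form.* Taylor estimates of every order are needed, and finitely many exp–log formulas supply only a bounded order (Theorem 5).

*Related work.* Universality theorems for networks and EML trees give approximation [5–7]. Maiorov and Pinkus [8] store countably many functions approximately in one activation. Yarotsky [9] glues elementary pieces into an activation, as we do in Proposition 2. Variants of EML are studied in [4]. As we recall it, that paper also recovers the exponential and logarithm from one activation by using rational layers, and Proposition 3 is in that spirit. Theorem 2 uses Vijayaraghavan's example [10]. Taylor axioms for exponential fields go back to Dahn and Wolter [15]. Theorem 4 builds on Ax [12], Ressayre [13], and van den Dries, Macintyre and Marker [14]. Its use of transcendence to start Newton's method is in the spirit of Macintyre and Wilkie [16].

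*What is new.* The representations below are exact and real, and in Theorems 1 and 3 every node other than the one activation is affine. Theorem 1 needs only short identities. Most of the work goes into the analytic activation, the transfer theorem behind it, and the matching impossibility result.

## Results

### Theory

Proofs are deferred to Methods. Table 1 collects the results.

**Table 1. Which activations are complete.** "Total" means defined at every real input.

| Activations | Targets | Exact on | Possible | Result |
|---|---|---|---|---|
| One, analytic except at 0 | elementary | whole domain | yes | Theorem 1 |
| Countably many, continuous | total elementary | whole domain | no | Theorem 2 |
| One, smooth, increasing, 1-Lipschitz | elementary | compact sets | yes | Proposition 2 |
| One analytic sigmoid, with products and quotients | elementary | whole domain | yes | Proposition 3 |
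| One, analytic | total exp–log | whole domain | yes | Theorem 3 |
| Finitely many total exp–log, any arity | total exp–log | whole domain | no | Theorem 5 |

#### Networks and formulas

**Definition 1 (Network).** Let $\Phi$ be a set of functions $\mathbb R\to\mathbb R$. A network over $\Phi$ is a finite acyclic graph of real affine maps and *neurons*. Each neuron applies a member of $\Phi$.

These are the product-free graphs of [3] without comparisons.

**Definition 2 (Formula).** An *exp–log formula* in $n$ real variables is a finite sequence of steps. Each step is an input, a real affine combination of earlier steps, a product of two earlier steps, or the reciprocal, exponential or logarithm of one. An *elementary formula* may also use $\cos$ and $\arctan$. The *domain* is the set of inputs at which every step is defined. The formula is *total* if its domain is $\mathbb R^n$.

Powers, roots, and the trigonometric and hyperbolic functions and their inverses all have such formulas on their usual open domains.

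#### One activation computes every elementary formula

**Theorem 1 (Univariate Sheffer activation).** Let
$$\phi(x)=x^2+e^x-\ln|x|+\cos x+\arctan x\qquad(x\ne0),$$
with any real value at $0$. Every elementary formula with $L$ steps is computed exactly on its whole domain by a network over $\{\phi\}$ with at most $360L$ neurons.

One hidden layer of this activation also computes the identity. Skip connections can therefore be removed at the cost of more neurons.

**Proposition 1 (The diagonal of EML).** The activation $\phi_0(x)=e^x-\ln|x|$, with any value at $0$, computes every exp–log formula on its whole domain with $O(L)$ neurons.

Here four neurons give the exponential at every real $x$:
$$e^x=\frac{e\,\phi_0(x+1)-e\,\phi_0(-x-1)-\phi_0(x)+\phi_0(-x)}{e^2-1}.\tag{1}$$

#### Completeness forces a singular point

**Theorem 2 (Obstructions).**

1. No network with locally bounded activations computes $1/x$ on $(0,1)$. No network with real-analytic activations computes it on any interval.
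2. For every countable set $\Phi$ of locally bounded activations, some total elementary formula in one variable is computed on $\mathbb R$ by no network over $\Phi$.

Two relaxations allow activations of a familiar shape.

**Proposition 2 (Compact sets).** There is a $C^\infty$ activation $\rho$ with $0<\rho'\le1$ that computes every elementary formula exactly on every compact subset of its domain. The graph has $O(L)$ neurons, and only its weights depend on the compact set.

**Proposition 3 (Arithmetic nodes).** The function
$$\sigma_*(x)=\arctan(\operatorname{arsinh}x)+\frac1{50(\cosh x+\cos x)}$$
is real-analytic, bounded and strictly increasing. With affine, product and quotient nodes, it computes every elementary formula on its whole domain with $O(L)$ nodes.

#### One analytic activation computes every total exp–log formula

Theorem 2 shows that an analytic activation cannot handle all partial formulas, nor all total formulas with cosines. It can handle everything that remains when both are excluded.

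**Theorem 3 (Analytic activation).** There is a real-analytic $\phi_{\rm an}:\mathbb R\to\mathbb R$ such that, for every $n$, every total exp–log formula in $n$ variables is computed exactly on $\mathbb R^n$ by a network over $\{\phi_{\rm an}\}$.

The proof needs to know which facts about $e^x$ imply all true inequalities. Write $T_k(t)=\sum_{j<k}t^j/j!$. In an ordered field containing $\mathbb R$, the notation $a=O(b)$ means $|a|\le C|b|$ for some real $C$.

**Definition 3 (Partial exponential).** Let $R\supseteq\mathbb R$ be a real closed field, and let $V\supseteq\mathbb R$ be a $\mathbb Q$-subspace of $R$. A *partial exponential* is a homomorphism $E:(V,+)\to(R_{>0},\cdot)$ that extends the real exponential and satisfies:

- (T) $E(t)=T_k(t)+O(t^k)$ for every infinitesimal $t\in V$ and every $k\ge1$;
- (G) $E(v)>v$ for every positive infinite $v\in V$.

**Theorem 4 (Transfer).** Take a finite system of real polynomial equations and inequalities, together with equations $y=e^z$ between some of its unknowns. Suppose it has a solution in $R$ when $e^z$ is read as $E(z)$ for a partial exponential $E$. Then it has a real solution.

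#### No finite set of total exp–log operations suffices

For $k\ge1$ put $f_k(x)=e^{t}-T_k(t)$, where $t=e^x$. This function is positive, so $1/f_k$ is a total exp–log formula.

**Theorem 5 (No finite exp–log basis).** Let $\Phi$ be a finite set of total exp–log formulas, where neurons may now have several inputs. For all sufficiently large $k$, no network over $\Phi$ computes $1/f_k$.

Closed forms do suffice for targets whose denominators are visibly positive.

**Proposition 4 (Transformer blocks).** A Transformer block as in [3], with the sigmoid form of GELU, is computed exactly on all inputs by a network with the single analytic activation $\sinh x+\ln(1+x^2)$.

## Discussion

A second input is unnecessary for a Sheffer operation, and so are complex numbers. Regularity is the real constraint. In particular, Theorem 5 rules out an everywhere-defined real exp–log replacement for EML, even if it is asked to generate only the everywhere-defined formulas.

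All statements concern exact real arithmetic. They say nothing about training or rounding error.

*Future work.* The proof of Theorem 3 gives no bound on network size. Theorem 5 does not cover activations whose formulas contain trigonometric functions, so we leave open whether one of those could replace $\phi_{\rm an}$.

## Methods

### Notation

A function is *available* if a network over the activation under discussion computes it. The even and odd parts of an available function on $\mathbb R$ are available.

For an exponential step $y=e^z$, or a logarithm step $z=\ln y$, we call $z$ the *exponent* of the step. The steps of an exp–log formula are described by polynomial equations and equations $y=e^z$. The real solutions of this system are exactly the evaluations of the formula.

### Compilation lemmas

**Lemma 1 (Step-wise compilation).** If $x^2$ and $e^x$ are available on $\mathbb R$, and $\ln x$ on $(0,\infty)$, then every exp–log formula is available on its domain with $O(L)$ neurons. If $\cos$ and $\arctan$ are also available, the same holds for elementary formulas.

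*Proof.* As in [3], replace each step by its own network. Use $xy=\frac14[(x+y)^2-(x-y)^2]$ and $1/x=x\exp(-\ln x^2)$. ∎

**Lemma 2 (Translates).** Let $g=\sum_\lambda p_\lambda(x)e^{\lambda x}$ be a real-valued finite sum with distinct complex $\lambda$ and nonzero polynomials $p_\lambda$. The real span of the translates of $g$ equals the span of the real and imaginary parts of the functions $x^je^{\lambda x}$, $j\le\deg p_\lambda$.

*Proof.* The complex span of the translates lies in the span of these functions. It is finite-dimensional, hence closed under differentiation. Polynomials in $d/dx$ project onto each $p_\lambda e^{\lambda x}$, and powers of $d/dx-\lambda$ give every lower degree. ∎

**Lemma 3 (Certified positivity).** Suppose $e^x$ and $\ln(1+x^2)$ are available on $\mathbb R$. Let $\mathcal N$ be the set of functions available on $\mathbb R^n$, and let $\mathcal P=\{e^u:u\in\mathcal N\}$.

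1. $\mathcal N$ is an $\mathbb R$-algebra. The multiplicative group $\mathcal P$ is stable under adding squares of elements of $\mathcal N$.
2. If $f\in\mathcal N$ and $\chi(f)>0$ for every ring homomorphism $\chi$ from $\mathcal N$ to a real closed field, then $f\in\mathcal P$.

*Proof.* The square $x^2=e^{\ln(1+x^2)}-1$ gives products. Also $e^u+w^2=e^u(1+(we^{-u/2})^2)\in\mathcal P$.

Under the hypothesis of part 2, the Krivine–Stengle Positivstellensatz for commutative rings [11] gives $pf=1+q$, where $p$ and $q$ are sums of squares. Then
$$(1+p+q)f=1+q+pf^2 .$$
Both $1+p+q$ and the right side lie in $\mathcal P$. ∎

### Proofs of Theorem 1 and Propositions 1–4

*Proof of Theorem 1.* For $x\neq0$, the even part of $\phi$ is $g(x)=x^2+\cosh x+\cos x-\ln|x|$. Put $c=\cosh+\cos$. Then
$$g(4x)-2g(2x)+g(x)=9x^2+c(4x)-2c(2x)+c(x).$$
The logarithms cancel for $x\ne0$, and both sides vanish at $0$. The left side uses six neurons.

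By Lemma 2, this function and 14 of its translates span a space containing $x$, $x^2$, $e^{\pm x}$ and $\cos x$. Moreover $\ln|x|=x^2+c(x)-g(x)$ for $x\neq0$, and $\arctan x$ is the odd part of $\phi$ minus $\sinh x$.

One layer of 90 neurons therefore gives all these functions. A product costs 180 neurons, and the reciprocal $x\exp(-2\ln|x|)$ costs 360. ∎

*Proof of Proposition 1.* The identity $\phi_0(x)-\phi_0(-x)=2\sinh x$ holds on all of $\mathbb R$ and gives (1). Then $\ln x=e^x-\phi_0(x)$ for $x>0$.

The numbers $a=\ln(1+e^x)$ and $b=a-x$ are positive, and $x^2=2a^2+2b^2-(a+b)^2$. Each square on the right has the form $e^{2\ln y}$. Apply Lemma 1. ∎

*Proof of Proposition 2.* Prescribe
$$\rho(x)=\begin{cases}e^x(2+\cos x)-\frac32,&x\le-2,\\ \arctan x,&|x|\le1,\\ \frac12+\ln x,&x\ge2.\end{cases}$$
These pieces have derivatives in $(0,1]$. The derivatives at the ends of the two gaps, and the secant slopes across them, lie in $(0,1)$. So the gaps can be filled smoothly with $0<\rho'\le1$.

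On a compact set of inputs, the argument of each step stays in a compact part of that step's domain. For large $B\in2\pi\mathbb Z$, the neurons $\rho(x-B)$ and $\rho(x-B-\pi)$ give $e^x(2\pm\cos x)$, hence $e^x$ and $e^x\cos x$. The neuron $\rho(Bx)$ gives $\ln x$.

Next, $(x+B)^2=e^{2\ln(x+B)}$ gives squares, hence products, reciprocals and $\cos x$. Finally,
$$\arctan x=2\rho\Bigl(\frac{x}{1+\sqrt{1+x^2}}\Bigr).$$
Only $B$ depends on the compact set. ∎

*Proof of Proposition 3.* Let $g=\arctan\circ\operatorname{arsinh}$ and $c=\cosh+\cos$. We have $c\ge2+x^4/12$ and $|c'|\le2c$. Hence
$$g'\ge(1+x^2)^{-2}\ge\frac1{24c}>\frac{|(1/c)'|}{50},$$
so $\sigma_*$ is increasing.

Parity separates $g$ from $1/c$. A quotient and Lemma 2 then give $e^x$, $\cos x$ and $\sin x$. The remaining functions are $\arctan=g\circ\sinh$, $\operatorname{arsinh}=\sin g/\cos g$, and $\ln x=\operatorname{arsinh}\frac{x-1/x}2$. ∎

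*Proof of Proposition 4.* Parity and Lemma 2 give $e^x$ and $\ln(1+x^2)$. By Lemma 3(1), the softmax normalizers, the sigmoid denominators and the LayerNorm quantity $\varepsilon+\operatorname{Var}$ lie in $\mathcal P$. All real powers of elements of $\mathcal P$ are available. The rest of the block consists of affine maps, products and exponentials. ∎

### Proof of Theorem 2

A network with locally bounded activations is locally bounded. A network $N$ with analytic activations is analytic on $\mathbb R$, so an identity $xN(x)=1$ on an interval would extend to $x=0$. This proves part 1.

For part 2, enumerate $\Phi$. Consider networks with at most $q$ nodes, with weights and biases bounded by $q$, and with activations among the first $q$. Their outputs on $[-q,q]$ have a common finite bound $G(q)\ge1$.

The real numbers $\alpha$ for which $1-\cos(2\pi\alpha q)<1/G(q)$ holds for infinitely many $q$ form a dense $G_\delta$ set. Choose an irrational one. The formula
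$$\frac1{2-\cos(2\pi e^x)-\cos(2\pi\alpha e^x)}$$
is total, since $e^x$ and $\alpha e^x$ are never both integers. It exceeds $G(q)$ at $x=\ln q$ for infinitely many $q$. No network does so. ∎

### Proof of Theorem 4

We use the following published facts. Let $T_{\rm an}$ be the complete theory of the real field with all restricted analytic functions and all real constants.

- **(F1)** A real closed field containing $\mathbb R$ embeds over $\mathbb R$ in a Hahn series field $\mathbb R((\Gamma))$ with $\Gamma$ divisible [18]. Such a Hahn field is a model of $T_{\rm an}$ [14].
- **(F2)** Let $M\models T_{\rm an}$, and let $E:(M,+)\to(M_{>0},\cdot)$ be an increasing isomorphism. Suppose $E$ agrees with the restricted exponential on $[-1,1]$, and $E(x)>x^N$ for $x>N^2$, for every $N\ge1$. Then $(M,E)$ is elementarily equivalent to $\mathbb R_{\rm an,exp}$ [14].
- **(F3)** Let $F\supseteq\mathbb R$ be a field, and let $\gamma_r\in\mathbb R$ be linearly independent over $\mathbb Q$. If $\sum_r\gamma_r\,dw_r/w_r=dv$ in $\Omega_{F/\mathbb R}$, then every $w_r$ is algebraic over $\mathbb R$ [12, 17].
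- **(F4)** A strictly contracting self-map of a spherically complete ultrametric space has a fixed point [19]. This applies to finite Cartesian powers of the maximal ideal of a Hahn field.

In a model of $T_{\rm an}$, we write $\exp$ for the exponential on finite elements. In a Hahn field it is given on infinitesimals by the usual series.

**Lemma 4 (Ax's independence argument).** Let $t_1,\dots,t_j$ be $\mathbb Q$-independent infinitesimals of $F=\mathbb R((\Delta))$, and let $e_i=\exp t_i$. Then the forms $\omega_i=de_i/e_i-dt_i$ are linearly independent over $F$ in $\Omega_{F/\mathbb R}$.

*Proof.* Each additive map $\lambda:\Delta\to\mathbb R$ defines a derivation $D$ of $F$ that multiplies the term of exponent $\gamma$ by $\lambda(\gamma)$. The common constants of these derivations are $\mathbb R$. The Lie derivative of $\omega_i$ along $D$ is $d(\omega_i(D))=0$.

Suppose there is a relation $\sum c_i\omega_i=0$, and take a shortest one with some coefficient equal to $1$. Its Lie derivatives are shorter, so all $c_i$ are real.

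Write $c_i=\sum_rn_{ir}\gamma_r$ with integers $n_{ir}$ and $\mathbb Q$-independent reals $\gamma_r$. By (F3), each $\exp(\sum_in_{ir}t_i)$ is real, hence equal to $1$. So all $n_{ir}$ vanish, a contradiction. ∎

**Lemma 5 (Correcting the finite part).** Let $E$ be a partial exponential with $\dim_{\mathbb Q}V/\mathbb R<\infty$. There is an embedding of $R$ over $\mathbb R$ in a Hahn field $H$ as in (F1) under which $E=\exp$ on the finite elements of $V$.

*Proof.* Start with any embedding from (F1). Let $W$ be the space of infinitesimals of $V$. For a convex subgroup $\Delta\subseteq\Gamma$, let $\mathfrak m_\Delta$ consist of the series whose valuation exceeds every element of $\Delta$.

The spaces $W\cap\mathfrak m_\Delta$ form a finite flag. Choose a basis $t_1,\dots,t_d$ of $W$ adapted to this flag, listing the elements of the smaller subspaces last. Let $\Delta_j$ be the least convex subgroup containing the valuation of $t_j$. The member $W\cap\mathfrak m_{\Delta_j}$ of the flag omits $t_j$. Therefore $t_1,\dots,t_j$ are $\mathbb Q$-independent modulo $\mathfrak m_{\Delta_j}$.

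Suppose $E(t_i)=\exp t_i$ for $i<j$. We change the embedding, without changing any valuation, so that this also holds for $i=j$.

Put $\mathfrak m=\mathfrak m_{\Delta_j}$. By (T), $E(t_j)-\exp t_j\in\mathfrak m$. Split $\Gamma=\Gamma'\oplus\Delta_j$, so that $H=F((\Gamma'))$ with $F=\mathbb R((\Delta_j))$ and maximal ideal $\mathfrak m$. For $i\le j$, the residues $\bar t_i\in F$ are independent infinitesimals, and $E(t_i)$ has residue $e_i=\exp\bar t_i$.

Choose a transcendence basis of $F/\mathbb R$. By Lemma 4, some $j$ of its partial derivatives $\partial_1,\dots,\partial_j$ make the matrix
$$J=(\partial_le_i-e_i\,\partial_l\bar t_i)_{i,l\le j}$$
invertible over $F$. Extend these commuting derivations to $H$ coefficientwise. For $\epsilon=(\epsilon_1,\dots,\epsilon_j)$ with entries in $\mathfrak m$, put
$$\tau_\epsilon(z)=\sum_{\alpha\in\mathbb N^j}\frac{\epsilon^\alpha\,\partial^\alpha z}{\alpha!}.$$
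The sum exists because differentiation does not enlarge supports in $\Gamma'$. By the Leibniz rule, $\tau_\epsilon$ is a field embedding over $\mathbb R$. Since $\tau_\epsilon(z)\in z(1+\mathfrak m)$, it preserves order and valuation.

We must solve $G(\epsilon)=0$, where
$$G_i(\epsilon)=\tau_\epsilon(E(t_i))-\exp(t_i)\exp(\tau_\epsilon t_i-t_i),\qquad i\le j.$$
The entries of $G(0)$ lie in $\mathfrak m$. Expanding the series gives
$$G(\epsilon)-G(\epsilon')=(J+J')(\epsilon-\epsilon'),$$
where the matrix $J'$ depends on $\epsilon,\epsilon'$ and has entries in $\mathfrak m$. Thus $\epsilon\mapsto\epsilon-J^{-1}G(\epsilon)$ is a strict contraction for the $\Gamma'$-valuation. By (F4) it has a fixed point.

Compose the embedding with this $\tau_\epsilon$. Condition (T) is preserved because order is preserved. After $d$ rounds we have $E=\exp$ on $\mathbb R\oplus W$. ∎

Call $(M,U,E)$ *good* if $M\models T_{\rm an}$, the $\mathbb Q$-subspace $U\subseteq M$ contains all finite elements, and $E:U\to M_{>0}$ is a homomorphism that equals $\exp$ on finite elements and satisfies (G). Such an $E$ is increasing. Applying (G) to $v/(N+1)$ gives
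$$E(v)>v^N\quad\text{for all positive infinite }v\in U\text{ and all }N.\tag{2}$$
By (2), adjoining further finite elements to the domain, with $E=\exp$ on them, preserves (G).

**Lemma 6 (Extending the infinite part).** Every good triple extends to a good triple in which $E$ is a bijection $M\to M_{>0}$.

*Proof.* Suppose that $a$ and $y>0$ lie in an elementary extension of $M$. Suppose also that for all $u\in U$ and all $N$, the difference $a-u$ is infinite and
$$\bigl(y/E(u)\bigr)^{\operatorname{sign}(a-u)}>|a-u|^N.\tag{3}$$
Then $E(u+qa)=E(u)y^q$, for $q\in\m\!athbb Q$, extends $E$ and preserves (G). Adjoining the new finite elements gives a good triple. We show that either $a$ or $y$ may be prescribed.

*Prescribing $a\in M\setminus U$.* Every $a-u$ is infinite. Condition (3) bounds $y$ below by $E(u)(a-u)^N$ for $u<a$, and above by $E(u')(u'-a)^{-N}$ for $u'>a$. These bounds are compatible, because
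$$E(u'-u)>(u'-u)^{2N}>(a-u)^N(u'-a)^N.$$
Compactness supplies $y$.

*Prescribing $y\in M_{>0}\setminus E(U)$.* Every ratio $y/E(u)$ is infinite or infinitesimal. We require $a$ to lie in all the intervals
$$\bigl(u,\;u+(y/E(u))^{1/N}\bigr)\ \text{ for }E(u)<y,\qquad
\bigl(u'-(E(u')/y)^{1/N},\;u'\bigr)\ \text{ for }E(u')>y.$$
It suffices to check that they meet pairwise, for a common $N$.

For two intervals of the first kind, with $u_1<u_2$, we need $u_2-u_1<(y/E(u_1))^{1/N}$. This is clear when $u_2-u_1$ is finite. Otherwise it follows from (2) and $y/E(u_1)>E(u_2-u_1)$. The second kind is symmetric. For one interval of each kind, $u'-u$ is positive infinite, and the longer interval has length at least $E(u'-u)^{1/(2N)}>u'-u$.

Compactness supplies $a$. Replacing $u$ by its real translates shows that $a-u$ is infinite.

Unions of elementary chains of good triples are good. Treat every element of $M$ in both ways, and repeat this countably many times. ∎

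*Proof of Theorem 4.* Shrink $V$ to the $\mathbb Q$-span of $\mathbb R$ and the finitely many exponents in the solution. Apply Lemma 5, and adjoin all finite elements of $H$ to obtain a good triple. Lemma 6 and (F2) place the solution in a model of the complete theory of $\mathbb R_{\rm an,exp}$. Solvability of the system is a sentence in this language, so it holds in $\mathbb R$. ∎

### Proof of Theorem 3

*Stored certificates.* For even $k\ge2$, the entire function $F=(e^t-T_k(t))/t^2$ is nonnegative on $\mathbb R$. Its real zeros have even order, and its other zeros occur in conjugate pairs.

Choose an entire $G$ with half of these zeros, and write $G^*(t)=\overline{G(\bar t)}$. Then $F=GG^*e^w$ with $w$ entire and real on $\mathbb R$. Writing $Ge^{w/2}=P_k+iQ_k$ with real entire $P_k,Q_k$ gives
$$e^t-T_k(t)=(tP_k(t))^2+(tQ_k(t))^2.\tag{4}$$

Let $F_0(t)=t$. Let $F_1,F_2,\dots$ list the odd entire functions $P(t)-P(-t)$ and $t(P(t)+P(-t))$, where $P$ runs over all $P_k$ and $Q_k$. Put
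$$\Lambda(x)=\sum_{j\ge0}\varepsilon_jF_j(\sin2^jx).$$
Choose $\varepsilon_j>0$ so that the $j$-th term is bounded by $2^{-j}$ on the complex disc of radius $j$. Then $\Lambda$ is entire, odd and $2\pi$-periodic.

*The activation.* Write $a=\operatorname{arsinh}x$ and $s=\sqrt{1+x^2}$. Define
$$\begin{aligned}
h(x)&=4x^3\sinh x\cosh x-(\sinh x-x)^2-(\sin x-x)^2-x^6,\\
m(x)&=a^4+2/s+x^2-2=a^4+(s-1)^2(1+2/s),\\
\phi_{\rm an}(x)&=x^3+\sinh x+\Lambda(x)+\sqrt{h(x)-m(x)} .
\end{aligned}$$
Put $B=x^3\sinh x\cosh x$, so that $B\ge x^4+\frac23x^6$. Taylor's theorem gives
$$(\sinh x-x)^2\le\tfrac16B,\qquad(\sin x-x)^2+x^6\le\tfrac{37}{24}B,\qquad m\le\tfrac74x^4\le\tfrac74B.$$
Hence $h-m\ge x^4/2$. Since also $h-m=O(x^4)$ at $0$, it equals $x^4$ times a positive even analytic function. Its square root is therefore even and analytic, and $\phi_{\rm an}$ is analytic.

**Lemma 7 (Extraction).** Over $\{\phi_{\rm an}\}$, the functions $e^x$, $\sin x$ and $\ln(1+x^2)$ are available. The function $h$, and $e^{\sin x}-T_k(\sin x)$ for each even $k\ge2$, are sums of squares of available functions.

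*Proof.* Let $o=x^3+\sinh x+\Lambda$ be the odd part of the activation. Then
$$o(x+\pi)-o(x-\pi)=6\pi x^2+2\pi^3+2\sinh\pi\cosh x.$$
Lemma 2 gives $x^2$ and $e^x$, hence products and $\Lambda$.

A shift by $\pi/2^j$ negates the $j$-th term of $\Lambda$ and fixes all later terms. By induction, each $F_j(\sin x)$ is available. This gives $\sin x$ and, with (4), the claim about $T_k$.

The even part $r=\sqrt{h-m}$ is available. So are $m=h-r^2$ and $b=a^4+2/s$. For $j=3,5$, the functions $S_j=\sinh(ja)$ and $c_j=\cosh(ja)/s$ are polynomials in $x$, with $c_3=4x^2+1$ and $c_5=c_3^2+c_3-1$. We have
$$c_j\bigl[b(S_j)-j^4b(x)\bigr]=2(1-j^4c_j)/s .$$
The polynomials $1-81c_3$ and $1-625c_5$ are coprime, since $c_3=1/81$ forces $c_5<0$. Bézout's identity makes $1/s$ available, and then $s=(1+x^2)/s$ and $a^4$.

Substituting $x\cosh c+s\sinh c$ for $x$ in $a^4$ gives $(a+c)^4$ for every real $c$. The span of these contains $a$. Finally, $\ln s=\operatorname{arsinh}\frac{s-1/s}{2}$.

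Now $1/s$ is the square of an available function. So $m$ and $h=r^2+m$ are sums of squares. ∎

**Lemma 8 (Homomorphisms give partial exponentials).** Let $\chi:\mathcal N\to R$ be a ring homomorphism to a real closed field, and identify $\mathbb R$ with its image. Then $E(\chi u)=\chi(e^u)$ defines a partial exponential on $\chi(\mathcal N)$.

*Proof.* Each $\chi(e^u)$ is an invertible square, so it is positive. Write $v=\chi u$, $S=\chi(\sinh u)$ and $C=\chi(\cosh u)=\sqrt{1+S^2}$. Lemma 7 gives
$$(S-v)^2+(\chi(\sin u)-v)^2+v^6\le4v^3SC.\tag{5}$$

Let $v$ be infinitesimal, possibly zero. If $|S|>2|v|$, then (5) gives $|S|\le16|v|^3(1+|S|)$. This forces $|S|\le32|v|^3\le2|v|$, a contradiction. Hence $|S|\le2|v|$, and
$$\chi(e^u)=1+O(v),\qquad\chi(\sin u)=v+O(v^2).\tag{6}$$
The case $v=0$ shows that $E$ is well defined. It is a homomorphism and extends the real exponential.

For positive infinite $v$, (5) gives $E(2v)>4SC\ge v^3>2v$. This is (G).

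For (T) it suffices to treat even $k$. Let $v=\chi u$ be infinitesimal. Put
$$u_0=u,\qquad u_{j+1}=u_j-\sin u_j,\qquad t_j=\chi(\sin u_j).$$
By (6), $t_j=O(v)$ and $\chi u_k=O(v^k)$. Lemma 7, applied to $\pm u_j$, gives
$$T_k(t_j)\le E(t_j)\le1/T_k(-t_j).$$
So $E(t_j)=T_k(t_j)+O(v^k)$. Since $v=\sum_{j<k}t_j+\chi u_k$, we obtain from (6)
$$E(v)=\prod_{j<k}T_k(t_j)+O(v^k)=T_k(v)+O(v^k).\qquad∎$$

*Proof of Theorem 3.* We show by induction that every step of a total exp–log formula lies in $\mathcal N$. Only logarithms and reciprocals need an argument. Their argument has constant nonzero sign on $\mathbb R^n$, so we may write it as $\pm f$ with $f>0$ and $f\in\mathcal N$.

Suppose $\chi(f)\le0$ for some homomorphism $\chi$ to a real closed field. The images of the earlier steps satisfy their defining equations, with the partial exponential of Lemma 8. Theorem 4 then gives a real input at which $f\le0$, which is impossible.

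By Lemma 3(2), $f=e^u$ with $u\in\mathcal N$. Both $\ln f=u$ and $1/f=e^{-u}$ are available. ∎

### Proof of Theorem 5

A *perturbed run* of an exp–log formula replaces the relation $y_i=e^{z_i}$, in each exponential or logarithm step, by $y_i=e^{z_i+\delta_i}$. The numbers $\delta_i$ are real *defects*.

A *form* is an expression $\ell=c+\sum q_iz_i$ with $c\in\mathbb R$ and $q_i\in\mathbb Q$. Its defect is $\delta(\ell)=\sum q_i\delta_i$. We also write $\ell$ for its value in the run.

**Lemma 9 (Finite tolerance).** For every total exp–log formula there are an integer $K\ge1$, a real $\eta>0$ and a finite set of forms with the following property. Suppose a perturbed run has been carried out up to some step, and
$$|\delta(\ell)|\le\eta\min(1,|\ell|)^K\tag{7}$$
for each listed form that involves only completed steps. Then the next step is defined.

*Proof.* It suffices to treat one step. If the claim fails there, every choice of $K$, $\eta$ and finite set admits a bad run. An ultraproduct gives a bad run over an ultrapower of $\mathbb R$ that satisfies (7) for all forms in the completed steps, all $K$ and all real $\eta>0$.

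On the values of these forms, put $E(\ell)=\exp(\ell+\delta(\ell))$. By (7), this is well defined and is a partial exponential. Theorem 4 gives an unperturbed real run at which the next step is undefined. This contradicts totality. ∎

Take $K$ and $\eta$ valid for all members of $\Phi$, and let $k>K$. Suppose a network $N$ over $\Phi$ computes $1/f_k$.

Build one total formula as follows. It computes $t=e^x$, then $e^t$ and $f_k$, then $N$ with each neuron expanded, and last the product $Nf_k=1$.

Call an exponent *free* if, as a function of $x$, it is not a constant plus a rational combination of earlier exponents. Let the free exponents be $u_1=x,\ u_2=t,\ u_3,\dots,u_m$.

For $d\in\mathbb R^m$, give each exponent $c+\sum q_ju_j$ the defect $\sum q_jd_j$. The pairs $(x,d)$ for which the first $i$ steps are defined form an open set. Let $\Omega_i$ be its connected component containing $\mathbb R\times\{0\}$.

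**Lemma 10 (Identities persist).** Every real polynomial relation among the first $i$ steps that holds for all $x$ at $d=0$ holds on $\Omega_i$.

*Proof.* Let $A_i$ be the $\mathbb R$-algebra generated by these steps on $\Omega_i$. It is a domain, since the steps are analytic. Restriction to $d=0$ maps it onto a domain $A_i^0$. Suppose $p$ free exponents have occurred.

Ax's theorem [12] states that for $p\ge1$ analytic functions $u_j(x)$ that are $\mathbb Q$-independent modulo constants, the field $\mathbb R(u_j,e^{u_j}:j\le p)$ has transcendence degree at least $p+1$. So $\operatorname{trdeg}A_i^0\ge p+1$, and this is trivial for $p=0$.

We show inductively that $\operatorname{trdeg}A_i\le p+1$. The restriction is then injective, because a nonzero prime kernel would lower the transcendence degree.

An arithmetic step adds nothing to the transcendence degree, and a free exponent adds at most one. Consider a step $y=e^z$ or $z=\ln y$ whose exponent equals $c+\sum q_ju_j$ at $d=0$. Write $y_j=e^{u_j+d_j}$ for the corresponding earlier values.

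- For an exponential step, the relation $z=c+\sum q_ju_j$ involves earlier steps and persists by induction. So $y=e^c\prod y_j^{q_j}$ is algebraic over them.
- For a logarithm step, the relation $y=e^c\prod y_j^{q_j}$ involves earlier steps. After clearing denominators it persists by induction, and positive roots are unique. So $z=c+\sum q_ju_j$ on $\Omega_i$.

In both cases the transcendence degree does not grow. ∎

*Proof of Theorem 5.* We construct a continuous path $d(\theta)$, $0\le\theta\le1$, with $d(0)=0$. Every step will stay defined along it, and $f_k$ will vanish at $\theta=1$. By Lemma 10, $Nf_k=1$ along the path, which is a contradiction.

Write $\mu(r)=\min(1,|r|)^K$, so that $\mu(r+r')\le2^K\max(\mu(r),\mu(r'))$. Call a form *$\beta$-small* if $|\delta(\ell)|\le\beta\theta\mu(\ell)$ along the path.

*Choosing the tolerances.* Let $\mathcal S_m$ contain the forms of Lemma 9 for all neurons, rewritten in the free exponents. Put $\eta_m=\eta$. Work downward for $j=m,\dots,3$.

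Each form in $\mathcal S_j$ that involves $u_j$ is a rational multiple of $u_j-v$, where $v$ is a form in earlier free exponents. Let $\mathcal V_j$ collect these $v$. Choose $0<\beta_j\le\min(\eta_j,\frac12)$ such that, if all $u_j-v$ are $\beta_j$-small, these multiples are $\eta_j$-small.

Let $\mathcal S_{j-1}$ consist of the other forms in $\mathcal S_j$ and all differences of two members of $\mathcal V_j$. Put $\eta_{j-1}=8^{-K}\beta_j$.

*Starting the path.* Set $d_1=0$ and $d_2=\theta(\ln T_k(t)-t)$. At $\theta=1$ the perturbed $e^t$ equals $T_k(t)$, so $f_k=0$.

As $x\to-\infty$ we have $|d_2|\le\theta t^k$. A form $c+q_1x+q_2t$ with $q_2\ne0$ has absolute value at least a positive constant times $t$. Since $k>K$, we can fix $x$ so negative that every form in $\mathcal S_2$ is $\eta_2$-small.

*Continuing the path.* Go through the steps in order, keeping the defects not yet chosen at $0$. After $u_j$ has been treated, we maintain that every form in $\mathcal S_j$ is $\eta_j$-small.

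After $i$ steps the path lies in $\Omega_i$, so the rewriting of the forms is valid by Lemma 10. Lemma 9 then shows that the next step is defined for every $\theta$. It remains to choose $d_j$ when a free exponent $u_j$ is reached. If $\mathcal V_j$ is empty, take $d_j=0$.

For an exponential step, the value of $u_j$ is already known. Consider the closed intervals with centres $\delta(v)$ and radii
$$2^K\eta_{j-1}\theta\,\mu(u_j-v),\qquad v\in\mathcal V_j.$$
They meet pairwise, because each $v-v'$ is $\eta_{j-1}$-small. Let $d_j$ be the largest left endpoint. It lies in all the intervals, is continuous in $\theta$, and vanishes at $\theta=0$. Each $u_j-v$ is now $\beta_j$-small.

For a logarithm step, the known value is $\tilde u_j=u_j+d_j=\ln y$. Write $\tilde v=v+\delta(v)$. Smallness gives $|v-v'|\le2|\tilde v-\tilde v'|$. So the same choice of $d_j$ works with radii
$$4^K\eta_{j-1}\theta\,\mu(\tilde u_j-\tilde v).$$
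It gives $|\delta(u_j-v)|\le\frac12|\tilde u_j-\tilde v|$, hence $|\tilde u_j-\tilde v|\le2|u_j-v|$. Again each $u_j-v$ is $\beta_j$-small.

This completes the path and the proof. ∎

## References

1. A. Odrzywołek. The exp-log functions from a single binary operator. arXiv:2603.21852 (2026).
2. E. Ipek. Hardware-efficient neuro-symbolic networks with the exp-minus-log operator. arXiv:2604.13871 (2026).
3. S. Salishev, Z. Volkovich, O. Granichin. Transformers as generic deep neural networks. arXiv:2610.28958 (2026).
4. A. Odrzywołek. Diversity of EML-type operators. arXiv:2609.11210 (2026).
5. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8 (1999).
6. V. Ismailov. Two fixed functions can approximate any continuous function using only addition and composition. arXiv:2605.26550 (2026).
7. J. Germany, E. Abdo, J. Bakarji. EML trees are universal approximators. arXiv:2606.23179 (2026).
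8. V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25 (1999).
9. D. Yarotsky. Elementary superexpressive activations. *ICML* (2021).
10. T. Vijayaraghavan. Sur la croissance des fonctions définies par les équations différentielles. *C. R. Acad. Sci. Paris* 194 (1932).
11. J.-L. Krivine. Anneaux préordonnés. *J. Analyse Math.* 12 (1964). G. Stengle. A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. *Math. Ann.* 207 (1974).
12. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93 (1971).
13. J.-P. Ressayre. Integer parts of real closed exponential fields. In *Arithmetic, Proof Theory, and Computational Complexity* (1993).
14. L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140 (1994).
15. B. Dahn, H. Wolter. On the theory of exponential fields. *Z. Math. Logik Grundlagen Math.* 29 (1983).
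16. A. Macintyre, A. Wilkie. On the decidability of the real exponential field. In *Kreiseliana* (1996).
17. M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65 (1976).
18. I. Kaplansky. Maximal fields with valuations. *Duke Math. J.* 9 (1942).
19. S. Priess-Crampe. Der Banachsche Fixpunktsatz für ultrametrische Räume. *Results Math.* 18 (1990).
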